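# Preferences that mimic subjective expected utility in every complete market model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Schied showed that a robust investor whose priors form the core of a 2-alternating capacity invests like a Savage investor in any complete market: one subjective measure, depending on the market, produces her optimal payoffs at all levels of wealth. We prove a converse in which no functional form is assumed. Let $U$ be a $C^2$ utility function with $U''<0$ and the Inada conditions. Suppose that $U$ lies outside two explicit exceptional families, one of which contains the power and logarithmic utilities. Consider a continuous, strictly monotone preference on simple payoffs over at least three states. In each finite complete market it has the same optimal payoffs as some Savage investor with utility $U$ if and only if it is a Choquet expected utility with a 2-alternating upper probability and marginal utility $(U')^\kappa$, $\kappa>0$. The subjective density is then proportional to a power of the Huber–Strassen density. The characterization fails for every exceptional $U$. For quasi-concave preferences that are continuous from below, the converse extends to complete markets on infinite probability spaces.

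## 1 Introduction

Ambiguity aversion is incompatible with subjective expected utility, but it need not be visible in the investments made in a given market. Schied [24] discovered this for the robust utility functionals

$$X\longmapsto \inf_{Q\in\mathcal Q}E_Q[U(X)] \tag{1}$$

of Gilboa and Schmeidler [8]. Suppose that $\mathcal Q$ is the core of a 2-alternating capacity, so that (1) is a Choquet expected utility in the sense of Schmeidler [27]. In each complete market, the theorem of Huber and Strassen [11] provides a least favorable measure $Q_0$. The robust investor then buys exactly what a Savage investor with prior $Q_0$ would buy. The prior changes with the market, but not with her wealth.

Several related reductions have been found since. Bernard, Junike, Lux and Vanduffel [2] treat more general robust preferences that admit a least favorable measure. Kim and Wong [13] treat path-dependent problems in diffusion markets. For pricing kernels with a continuous distribution, the work of Xia and Zhou [28] and Xu [29] reduces rank-dependent utility maximization to a standard problem with the same utility function and a modified kernel. For a general set $\mathcal Q$, duality theory yields a worst-case measure that may depend on wealth; see Gundel [10] and Schied and Wu [25].

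This raises the question of how widespread the phenomenon is. Which preferences look like subjective expected utility in every complete market, taken one at a time?

The known converses start from a set of priors. Huber and Strassen [11] and Lembcke [18] showed that the capacity is 2-alternating if least favorable measures always exist. It is also known that a measure which serves all utility functions in (1) must be least favorable; see [7]. These results concern all tests or all utility functions simultaneously, and they do not apply to a single investor with an arbitrary preference. The characterizations of expected utility demand by Kubler, Selden and Wei [16] and by Echenique and Saito [6] do not let the probabilities respond to prices, and neither does the identification theorem of Kübler and Polemarchakis [15]. At the other extreme, Bernard, Chen and Vanduffel [1] rationalize a single optimal payoff of a law-invariant preference by a utility function fitted to that payoff.

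Here we answer the question for continuous and strictly monotone preferences. We fix one smooth utility function $U$ and require that, in each complete market with finitely many states, some prior reproduces the investor's optimal payoffs at all levels of wealth. Unless $U$ belongs to one of two explicit families, this forces the preference to be of the form (1). The set $\mathcal Q$ is the core of a 2-alternating set function, and $U'$ is replaced by a power $(U')^\kappa$. We assume no convexity, separability or differentiability of the preference, no set of priors, and no regularity of the prior as a function of prices. For such $U$, therefore, the mechanism found in [24] is the only one, and Schmeidler's model of uncertainty aversion is characterized by market behavior.

The two exceptional families cannot be made smaller. The first consists of the utility functions with a scaling symmetry. It contains power and logarithmic utility, for which the admissible preferences turn out to be the homothetic ones with unique, strictly positive optima. The second family is less expected. It is given by $-U''=a(U')^\alpha+b(U')^\beta$, and it admits smooth preferences that are not separable. Apart from the power and logarithmic cases, we construct counterexamples for these families but do not classify all solutions.

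The proof begins with an idea that goes back to Gorman's work on Engel curves [9]: the symmetry of compensated demand must hold identically in wealth. A logarithmic version of Minty's parametrization [21] makes this symmetry available without smoothness. It gives a linear relation among three translates of the absolute risk aversion of $U$, written in a suitable coordinate. The Choquet–Deny theory of convolution equations [4], [5], [17] shows that the coefficients must vanish, and it also produces the exceptional families. Their vanishing is a weak form of Leontief's separability conditions [19], from which we recover the capacity.

Section 2 contains the setting and the theorems. In Section 3 we treat the exceptional utility functions and discuss the assumptions. The main proofs are in Section 4.

## 2 Main results

Let $(\Omega,\mathcal F,P)$ be a probability space that contains three disjoint events of positive probability. Unless stated otherwise, $P$ serves only to specify the null sets. A *partition* is a finite partition of $\Omega$ into events of positive probability. We write $\mathcal S$ for the set of nonnegative random variables with finitely many values, modulo null sets. The investor's preference is described by its certainty equivalent $V:\mathcal S\to[0,\infty)$.

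**Assumption 2.1** *The following conditions are in force throughout.*

(a) *$V(c)=c$ for all constants $c\ge0$.*

(b) *If $X\le Y$, then $V(X)\le V(Y)$. The inequality is strict if, in addition, $X\ne Y$ and $V(X)>0$.*

(c) *For each partition, $V$ is continuous on the payoffs that are constant on its atoms.*

(d) *$U:(0,\infty)\to\mathbb R$ is of class $C^2$, with $U'>0$, $U''<0$, $U'(0)=\infty$ and $U'(\infty)=0$.*

We put $I:=(U')^{-1}$. Utility functions are extended to $0$ by their limits.

In a complete market with a constant bond, the attainable payoffs and their prices are determined by the terminal $\sigma$-field $\mathcal F_T\subset\mathcal F$ and by the martingale measure $\widehat P\approx P$ on $\mathcal F_T$. We call $(\mathcal F_T,\widehat P)$ a *finite market* if $\mathcal F_T$ is generated by a partition. Every such pair arises from a complete one-period model. For an initial wealth $w>0$, we compare the problem

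$$\text{maximize }V(X)\text{ among all }\mathcal F_T\text{-measurable }X\ge0\text{ with }\widehat E[X]\le w \tag{2}$$

with the standard problem for a subjective measure $Q\approx\widehat P$,

$$\text{maximize }E_Q[U(X)]\text{ among the same payoffs.} \tag{3}$$

The unique solution of (3) is $I(y\,d\widehat P/dQ)$, where $y>0$ is determined by $w$.

**Definition 2.2** *$V$ is called* market-wise Savage *with utility $U$ if, for every finite market, there exists a probability measure $Q\approx\widehat P$ on $\mathcal F_T$ such that (2) and (3) have the same set of solutions for all $w>0$.*

Any one strictly positive payoff solves (3) for exactly one $Q$. The substance of the definition is thus that the same $Q$ works for all $w$.

**Definition 2.3** *$U$ is called* exceptional *if one of the following conditions holds.*

(E1) *For some $\theta>1$, the ratio $U'(\theta x)/U'(x)$ does not depend on $x$.*

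(E2) *$-U''=a(U')^\alpha+b(U')^\beta$ for some constants $a,b>0$ and $\alpha>\beta$.*

Under (E1), the relative risk aversion is a periodic function of $\log x$. So (E1) fails whenever the relative risk aversion is monotone and not constant. Condition (E2) describes a four-parameter family of marginal utilities.

By a *2-alternating upper probability* we mean an increasing function $\gamma:\mathcal F\to[0,1]$ that vanishes on null sets, has $\gamma(\Omega)=1$, and satisfies

$$\gamma(B\cup C)+\gamma(B\cap C)\le\gamma(B)+\gamma(C).$$

Its *core* $\mathcal Q$ consists of all finitely additive probabilities $Q\le\gamma$. Put $\nu(B):=1-\gamma(B^c)$. If $Y$ takes the values $y_1\ge\dots\ge y_n$ on the atoms $A_1,\dots,A_n$ of a partition, then

$$\min_{Q\in\mathcal Q}E_Q[Y]=\sum_{i=1}^n y_i\big(\nu(B_i)-\nu(B_{i-1})\big),\qquad B_i:=A_1\cup\dots\cup A_i,\quad B_0:=\emptyset; \tag{4}$$

see [26]. Finally, let

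$$U_\kappa(x):=\int_1^xU'(z)^\kappa\,dz .$$

The following theorem is our main result.

**Theorem 2.4** *Suppose that $U$ is not exceptional. Then the following conditions are equivalent.*

(a) *$V$ is market-wise Savage with utility $U$.*

(b) *There exist $\kappa>0$ and a 2-alternating upper probability $\gamma$, with core $\mathcal Q$, such that*

$$U_\kappa(V(X))=\min_{Q\in\mathcal Q}E_Q[U_\kappa(X)]\qquad\text{for all strictly positive }X\in\mathcal S. \tag{5}$$

*In this case $\kappa$ and $\gamma$ are unique. The subjective measure in a finite market is given by*

$$\frac{dQ}{d\widehat P}=\mathrm{const}\cdot\Big(\frac{dQ_0}{d\widehat P}\Big)^{1/\kappa}, \tag{6}$$

*where $Q_0$ is the least favorable measure with respect to $\widehat P$ in the core of $\gamma|_{\mathcal F_T}$.*

As in [24], "least favorable" means that $Q_0$ minimizes $Q[\,d\widehat P/dQ_0\le t\,]$ over all $Q$ in this core, for every $t>0$. The implication (b) $\Rightarrow$ (a) is in substance Schied's theorem. The implication (a) $\Rightarrow$ (b) is the new part.

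Here is another economic reading. Consider a Bayesian investor with a non-exceptional utility function, whose beliefs react to prices in an arbitrary way. If her choices are the unique optima of one continuous and strictly monotone preference, then her beliefs must obey (6). Her whole rule for revising beliefs is then determined by one number and one 2-alternating set function.

The restriction on $U$ is exact.

**Theorem 2.5** *If $U$ is exceptional, then there exists a functional $V$ that satisfies Assumption 2.1 and is market-wise Savage with utility $U$, but is not of the form (5).*

Let us apply Theorem 2.4 to some familiar classes of preferences.

**Corollary 2.6** *Let $V$ be market-wise Savage with a non-exceptional utility $U$.*

(a) *$V$ is quasi-concave.*

(b) *If $U\circ V$ is of the form (1) for some set $\mathcal Q'$ of probability measures $Q\ll P$, then $\kappa=1$ and $\sup_{Q\in\mathcal Q'}Q[\,\cdot\,]=\gamma$. In particular, this upper probability is 2-alternating, and $\mathcal Q'$ may be replaced by its core.*

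(c) *If $\varepsilon\mapsto V(1+\varepsilon 1_B)$ is differentiable at $0$ for every event $B$, then $\mathcal Q$ is a singleton. Thus $V$ is itself a subjective expected utility preference.*

(d) *If $P$ is atomless and $V$ is law-invariant under $P$, then $\gamma=\psi\circ P$ for a concave function $\psi$. Thus $V$ is a rank-dependent utility in the sense of Quiggin [22].*

**Proof:** Part (a) follows from (5) and continuity. For any $Y$ with finitely many values, (5) gives

$$\lim_{\varepsilon\downarrow0}\frac{V(1+\varepsilon Y)-1}{\varepsilon}=\min_{Q\in\mathcal Q}E_Q[Y].$$

In (b), the same limit equals $\inf_{Q\in\mathcal Q'}E_Q[Y]$. Hence the two sets have the same lower expectations, and (5) holds with exponent $1$. By uniqueness, $\kappa=1$.

In (c), the two one-sided derivatives are $\nu(B)$ and $\gamma(B)$. So $\nu=\gamma$, and the core has only one element.

In (d), $\gamma(B)$ depends only on $P[B]$. For $s<t$, choose two events of probability $(s+t)/2$ whose intersection has probability $s$. Then $\psi(s)+\psi(t)\le2\psi((s+t)/2)$. Since $\psi$ is increasing, it is concave. □

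Part (c) covers the differentiable specifications of smooth ambiguity preferences [14] and of variational preferences [20]. For non-exceptional $U$, either such a preference is already an expected utility, or there is a single market whose Engel curve is inconsistent with $U$ and every prior.

We end this section with the case of a fixed, possibly infinite, $\sigma$-field $\mathcal F_T=\mathcal F$. On Wiener space, for instance, every $\widehat P\approx P$ is the martingale measure of a complete continuous-time model. It suffices to compare (2) and (3) on bounded payoffs.

**Theorem 2.7** *Suppose that $V$ extends to an increasing, quasi-concave functional on $L^\infty_+$ such that $V(X_k)\uparrow V(X)$ whenever $X_k\uparrow X$. Assume that, for each $\widehat P\approx P$ on $\mathcal F$, there is a $Q\approx P$ such that (2) and (3), posed in $L^\infty_+$, have the same (possibly empty) set of solutions for all $w>0$. Then $V$ is market-wise Savage with utility $U$.*

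*If, moreover, $U$ is not exceptional, then (5) holds for all $X\in L^\infty_+$ that are bounded away from zero. The core $\mathcal Q$ then consists of $\sigma$-additive measures equivalent to $P$, and their densities form a weakly compact subset of $L^1(P)$.*

If $\Omega$ is Polish with Borel field $\mathcal F$, the set $\mathcal Q$ obtained here satisfies Assumption 3.5 of [24]. Hence it has a least favorable measure for every $\widehat P\approx P$, and the reduction in [24] applies to it for every utility function.

## 3 Examples

We first describe the power and logarithmic cases completely. Then we construct one preference for each exceptional family, which proves Theorem 2.5. Finally, we comment on the assumptions. In this section, $E$ denotes expectation under $P$.

### 3.1 Utility functions with a scaling symmetry

Power and logarithmic utility satisfy (E1) for every $\theta$. Their optimal payoffs are proportional to wealth, as is familiar from the separation theory of Cass and Stiglitz [3]. Definition 2.2 then imposes little beyond this proportionality.

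**Proposition 3.1** *Let $U'(x)$ be proportional to $x^{-r}$ for some $r>0$. Then $V$ is market-wise Savage with utility $U$ if and only if $V$ is positively homogeneous and, in each finite market, (2) has a unique solution, which is strictly positive.*

The proof is given in Section 4.3. The next example needs only one scaling factor.

**Example 3.2** Assume (E1). Let $X'$ be an independent copy of $X$, and put

$$\Phi(X):=E[U(X\wedge\theta X')],\qquad V:=U^{-1}\circ\Phi .$$

If $X=x_i$ on atoms of probability $P_i$, then $\Phi(x)=\sum_{i,j}P_iP_j\,U(x_i\wedge\theta x_j)$. All terms are concave and increasing, and the diagonal terms are $P_i^2U(x_i)$. Hence $V$ satisfies Assumption 2.1. By strict concavity and $U'(0)=\infty$, problem (2) has a unique solution, and it is strictly positive.

The directional derivative of $\Phi$ is

$$\Phi'(x;\xi)=\sum_{i,j}P_iP_j\,U'(x_i\wedge\theta x_j)\,d_{ij}(\xi),$$

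where $d_{ij}(\xi)$ equals $\xi_i$, $\theta\xi_j$ or $\xi_i\wedge\theta\xi_j$ according as $x_i-\theta x_j$ is negative, positive or zero. For $\lambda>0$, the map $T_\lambda(z):=I(\lambda U'(z))$ is strictly increasing. By (E1), it commutes with multiplication by $\theta$. Applying it to each coordinate therefore preserves these signs, and

$$\Phi'(T_\lambda x;\xi)=\lambda\,\Phi'(x;\xi).$$

Consequently, if $X^*$ solves (2), then $T_\lambda X^*$ solves (2) for the wealth $\widehat E[T_\lambda X^*]$. These payoffs are the solutions of (3) for $dQ/d\widehat P\propto1/U'(X^*)$. Thus $V$ is market-wise Savage.

By (4), a functional of the form (5) is differentiable wherever the coordinates are positive and distinct. Our $V$ is not differentiable at such points when $x_1=\theta x_2$. ◇

### 3.2 The second exceptional family

The function $U(x)=\log(1-e^{-x})$ satisfies $-U''=(U')^2+U'$ and has no scaling symmetry. The following construction applies to it and to every other solution of (E2).

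**Example 3.3** Assume (E2). Since

$$x=\int_{U'(x)}^\infty\frac{dz}{az^\alpha+bz^\beta},$$

we have $\alpha>1$. Put $\delta:=\alpha-\beta$ and $c:=b/a$. For strictly positive $X\in\mathcal S$, let $M:=U'(X)^\delta$ and

$$\Phi(X):=\big(1-E[M]\big)\exp\big(c\,E[\log(c+M)]\big).$$

On a partition, (E2) gives $dM_i/dx_i=-a\delta\,U'(x_i)^{\alpha-1}(c+M_i)$. Hence

$$\frac{\partial\Phi}{\partial x_i}=a\delta\,e^{cE[\log(c+M)]}\,P_i\,U'(x_i)^{\alpha-1}\big(M_i+cE[M]\big)>0. \tag{7}$$

Moreover, $\Phi\to-\infty$ as $\min_ix_i\to0$. Define $V(X)$ as the constant at which $\Phi$ takes the value $\Phi(X)$, and set $V(X):=0$ if $X$ vanishes on an atom. Then $V$ satisfies Assumption 2.1.

Problem (2) has a solution $X$ by compactness, and any solution is strictly positive. Put $Z:=U'(X)/E[M]^{1/\delta}$. By (7), the first-order condition reads

$$Z^{\alpha-1}(Z^\delta+c)=y\,\frac{d\widehat P}{dP}\quad\text{for some }y>0,\qquad\text{while }E[Z^\delta]=1 .$$

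The function $z\mapsto z^{\alpha-1}(z^\delta+c)$ is an increasing bijection of $(0,\infty)$. So these equations determine $y$ and $Z$, and they do not involve $w$. It follows that $X=I(\lambda Z)$, with $\lambda$ determined by the budget. Thus $V$ is market-wise Savage, with $dQ/d\widehat P\propto1/Z$.

Now take three atoms and $x_1>x_2>x_3>0$. By (7), the ratio $\partial_1V/\partial_2V$ depends on $x_3$. For a functional of the form (5) it does not. ◇

### 3.3 The role of the assumptions

**Example 3.4** Let $I(y)=y^{-k}+y^{-l}$ with $0<k<l$, as for the representative agent of two investors with different power utilities. Put $f(s):=I(e^{-s})=e^{ks}+e^{ls}$. Condition (E1) would make $f$ proportional to a nontrivial translate of itself. Condition (E2) would give

$$(ke^{ks}+le^{ls})\,(ae^{(1-\alpha)s}+be^{(1-\beta)s})=1\qquad\text{for all }s.$$

Both are impossible. So Theorem 2.4 applies to this aggregate of two exceptional utilities. ◇

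**Example 3.5** Strict monotonicity cannot simply be dropped. On $\Omega=\{1,\dots,n\}$, let $V(x):=\min_iI(c_iU'(x_i))$, where the $c_i>0$ are not all equal and $\max_ic_i=1$. Whatever the prices, the optimal payoff on an atom $A$ is $I(y/\max_{i\in A}c_i)$ for some $y>0$. So $V$ has the property in Definition 2.2, for any $U$.

Near the constants, $V(x)$ is the minimum of those $x_i$ with $c_i=1$. If (5) held, $V$ would therefore never depend on the remaining coordinates, which is false. ◇

Strict monotonicity excludes cores containing a measure that vanishes on an event of positive probability. Such cores typically occur in Examples 3.11 and 3.13 of [24], and our converse does not cover them.

## 4 Proofs of the main results

Fix a partition with $n\ge3$ atoms, and identify payoffs with vectors in $\mathbb R^n_+$. Let $D:=(0,\infty)^n$ and $\mathbf 1:=(1,\dots,1)$. Scalar functions act on vectors coordinatewise. Define

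$$f(s):=I(e^{-s}),\qquad R(s):=\frac1{f'(s)}=-\frac{U''}{U'}\big(f(s)\big).$$

Then $f$ is an increasing $C^1$-diffeomorphism from $\mathbb R$ onto $(0,\infty)$, and $R$ is continuous and positive. Definition 2.2 implies:

**(S)** For each $p\in D$ there exists $\sigma\in\mathbb R^n$ such that, for all $t\in\mathbb R$, the point $x=f(\sigma+t\mathbf 1)$ is the only maximizer of $V$ on $\{z\in\mathbb R^n_+\mid p\cdot z\le p\cdot x\}$.

We call $\{f(\sigma+t\mathbf 1)\mid t\in\mathbb R\}$ the *Engel curve* of $p$. It depends only on the ray through $p$. The main step is the following proposition.

**Proposition 4.1** *Suppose that (S) holds and that $U$ is not exceptional. Then there exist $\kappa>0$ and a probability vector $c\in D$ such that*

$$U_\kappa(V(x))=\sum_{i=1}^nc_iU_\kappa(x_i)\qquad\text{for }x_1\ge\dots\ge x_n>0, \tag{8}$$

*and such that $V(x)\le c\cdot x$ for all $x\in\mathbb R^n_+$.*

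We will use the following special case of Deny's theorem [5], in the form given by Lau and Rao [17]; see also [23].

**Theorem 4.2 (Deny, Lau–Rao)** *Let $R:\mathbb R\to(0,\infty)$ be continuous, and suppose that*

$$R(s)=a_1R(s+u_1)+a_2R(s+u_2)\qquad\text{for all }s,$$

*where $a_1,a_2>0$ and $u_1,u_2\ne0$. Then*

$$R(s)=e^{\lambda_1s}g_1(s)+e^{\lambda_2s}g_2(s), \tag{9}$$

*where $\lambda_1<\lambda_2$, and where $g_1,g_2\ge0$ are continuous and have both $u_1$ and $u_2$ as periods. One of the $g_i$ may vanish identically.*

The cited result states (9) almost everywhere. Continuous versions of the $g_i$ are obtained by solving (9) together with its translate by $u_1$.

### 4.1 Three lemmas

**Lemma 4.3** *If $U$ is not exceptional, then there exists $d>0$ with the following property. Whenever $s_1,s_2,s_3$ are distinct and not all congruent modulo $d$, the three functions $R(s_i+\cdot)$ are linearly independent.*

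**Proof:** No two distinct translates of $R$ are proportional. Otherwise $f'(s+u)=\theta f'(s)$ for some $u>0$. Integration from $-\infty$ gives $f(s+u)=\theta f(s)$. Hence $\theta>1$ and $U'(\theta x)=e^{-u}U'(x)$, which is (E1).

If no three distinct translates are dependent, any $d$ will do. So suppose that three distinct translates satisfy a nontrivial linear relation. All three coefficients are nonzero, and they do not have the same sign. After relabeling, the relation is as in Theorem 4.2, with $u_1=s_1-s_3$ and $u_2=s_2-s_3$. In (9), neither $g_i$ vanishes identically, by the preceding paragraph. They are not both constant, since this would give (E2). Their common periods therefore form a group $d\mathbb Z$ with $d>0$, and $s_1,s_2,s_3$ are congruent modulo $d$.

It remains to show that $d$ does not depend on the triple. We have $\lambda_2=\limsup_{s\to\infty}s^{-1}\log R(s)$, and $e^{-\lambda_2s}R(s)-g_2(s)\to0$ as $s\to\infty$. Two periodic functions $g,\tilde g$ whose difference tends to zero must coincide. Indeed, if $u$ is a period of $g$, then $\tilde g(\cdot+u)-\tilde g$ is periodic and tends to zero, so it vanishes. The same argument then applies to $g-\tilde g$. Thus $R$ determines $\lambda_2$ and $g_2$, hence also $\lambda_1$, $g_1$ and $d$. □

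The next two lemmas use (S), but they hold for exceptional $U$ as well. For $v>0$, let $L_v:=\{x\in\mathbb R^n_+\mid V(x)\ge v\}$, and let $C_v$ be its closed convex hull. Both sets are stable under adding elements of $\mathbb R^n_+$.

Since $\min_ix_i\le V(x)\le\max_ix_i$, the function $V$ increases continuously and strictly from $0$ to $\infty$ along every curve $t\mapsto f(\sigma+t\mathbf 1)$. Let $h(p,v)\in D$ be the point on the Engel curve of $p$ at which $V=v$.

**Lemma 4.4** (a) *For $p\in D$, the point $h(p,v)$ is the only minimizer of $z\mapsto p\cdot z$ on $C_v$.*

(b) *Every $x\in D$ equals $h(p,V(x))$ for some $p\in D$.*

**Proof:** (a) Write $h=h(p,v)$. By (S), we have $p\cdot(z-h)>0$ for all $z\in L_v\setminus\{h\}$. Let $\varepsilon>0$. On the closed set $\{z\in L_v\mid |z-h|\ge\varepsilon\}$, the ratio $p\cdot(z-h)/|z-h|$ is positive and continuous. Its lower limit at infinity is at least $\min_ip_i$. So it is bounded below by some $\delta>0$, and on $L_v$ we have

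$$p\cdot(z-h)\ge\delta\,(|z-h|-\varepsilon)^+ .$$

This inequality defines a closed convex set, so it holds on $C_v$. As $\varepsilon$ was arbitrary, (a) follows.

(b) Fix $v>0$. By (a), $0\notin C_v$. For $z\in D$, let $\lambda(z):=\min\{\lambda>0\mid\lambda z\in C_v\}$. This function is decreasing and homogeneous of degree $-1$, hence continuous. The point $b(z):=\lambda(z)z$ lies on the boundary of $C_v$. So there is a probability vector $p$ that *supports* it, in the sense that $b(z)$ minimizes $z'\mapsto p\cdot z'$ on $C_v$.

The set $D_0:=\{z\in D\mid b(z)\in L_v\}$ is closed in $D$. It is nonempty, because it contains each $h(p,v)$.

If $z\in D_0$, every supporting $p$ is strictly positive. For if $p_i=0$, then $V(b(z)+e_i)>v$. For small $\varepsilon$, the point $(1-\varepsilon)(b(z)+e_i)$ would then belong to $L_v$ and be cheaper than $b(z)$. Conversely, if some supporting $p$ is strictly positive, then $b(z)=h(p,v)\in L_v$ by (a).

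Hence $D\setminus D_0$ consists of those $z$ for which some supporting $p$ has a zero coordinate. By compactness of the simplex, this set is also closed in $D$. Since $D$ is connected, $D_0=D$.

Now take $v=V(x)$. Then $b(x)=h(p,v)$ for some $p\in D$. This point is a multiple of $x$ with the same value of $V$, so it equals $x$. □

Let $H:=\{s\in\mathbb R^n\mid\sum_is_i=0\}$, and write $\bar y$ for the orthogonal projection of $y$ onto $H$. The next lemma parametrizes prices and optimal payoffs jointly by Lipschitz functions. The symbol $\partial_j$ stands for $\partial/\partial y_j$.

**Lemma 4.5** *There exists a map $s:\mathbb R^n\times(0,\infty)\to\mathbb R^n$ such that, with*

$$x(y,v):=f(s(y,v))\qquad\text{and}\qquad p(y,v):=e^{s(y,v)-y},$$

*the following statements hold.*

(a) *$x(y,v)=h(p(y,v),v)$, and $s(\cdot,v)$ is locally Lipschitz continuous.*

(b) *$S(y):=\overline{s(y,v)}$ does not depend on $v$. It is invariant under translations of $y$ along $\mathbf 1$, and $S(\mathbb R^n)=H$. We have $s(y,v)=S(y)+t(y,v)\mathbf 1$, where $t(y,\cdot)$ is a homeomorphism from $(0,\infty)$ onto $\mathbb R$.*

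(c) *For each $v$, for almost every $y$, and for all $i,j$,*

$$p\cdot\partial_jx=0\qquad\text{and}\qquad\frac{R(s_i)}{p_i}\,\partial_is_j=\frac{R(s_j)}{p_j}\,\partial_js_i . \tag{10}$$

**Proof:** The function $G(z):=\int_0^zdu/U'(u)$ is strictly convex, increasing, unbounded and $C^1$ on $[0,\infty)$. It satisfies $G'(0)=0$ and $G'(f(s))=e^s$. The problem

$$\Psi_v(y):=\min_{z\in C_v}\sum_ie^{-y_i}G(z_i)$$

has a unique minimizer $x=x(y,v)$. By uniqueness and locally uniform coercivity, it is continuous in $y$. It is characterized as the point of $C_v$ that minimizes $z\mapsto p\cdot z$ for $p_i:=e^{-y_i}G'(x_i)$.

Let $e$ be the indicator vector of $\{i\mid x_i=0\}$. Then $x$ also minimizes $z\mapsto(p+e)\cdot z$ on $C_v$, and $p+e\in D$. Lemma 4.4 (a) shows that $x\in D$. So $e=0$ and $x=h(p,v)$. We put $s(y,v):=f^{-1}(x(y,v))$. The characterization of the minimizer becomes

$$s=s(y,v)\iff f(s)=h(e^{s-y},v). \tag{11}$$

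(a) Fix $v$, and let $\Delta$ denote differences between the values at two points $y,y'$ of a compact set. Each of the two payoffs is cheapest in $C_v$ at its own prices, so $\Delta p\cdot\Delta x\le0$. By the mean value theorem,

$$\Delta p_i\,\Delta x_i=m_i\,(\Delta s_i-\Delta y_i)\,\Delta s_i,$$

where the $m_i$ lie in a fixed compact subset of $(0,\infty)$. Hence $\sum_im_i(\Delta s_i)^2\le\sum_im_i\Delta s_i\Delta y_i$. The Cauchy–Schwarz inequality gives the Lipschitz bound.

(b) Let $s=s(y,v)$. For every $t$, the point $f(s+t\mathbf 1)$ lies on the Engel curve of $e^{s-y}$, which is also that of $e^{s+t\mathbf 1-y}$. By (11),

$$s+t\mathbf 1=s\big(y,V(f(s+t\mathbf 1))\big).$$

This proves the assertions about the dependence on $v$. Translating $y$ along $\mathbf 1$ multiplies the objective by a constant, so it does not change the minimizer. Given $s\in H$, Lemma 4.4 (b) provides $p$ with $f(s)=h(p,V(f(s)))$. Then (11) gives $S(s-\log p)=s$.

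(c) The function $y'\mapsto p(y,v)\cdot x(y',v)$ is minimal at $y'=y$. By Rademacher's theorem, this gives the first identity. Since the minimizer is continuous in $y$, the envelope theorem shows that $\Psi_v$ is $C^1$, with

$$\partial_i\Psi_v=-e^{-y_i}G(x_i).$$

This gradient is locally Lipschitz, so the mixed second derivatives agree almost everywhere. For $j\ne i$ we have $\partial_j\partial_i\Psi_v=-p_i\,\partial_js_i/R(s_i)$, and the second identity follows. □

### 4.2 Proof of Theorem 2.4

**Proof of Proposition 4.1:** *Step 1: A linear relation among translates of $R$.* Let $i,j,k$ be distinct. We add the second identity in (10) for the pairs $(i,j)$, $(j,k)$ and $(k,i)$. Since $s_j-s_k=S_j-S_k$, this gives

$$\sum_{\mathrm{cyc}}\frac{R(s_i)}{p_i}\,\partial_i(S_j-S_k)=0,$$

where the sum runs over the three cyclic permutations of $(i,j,k)$. For almost every $y$, this holds simultaneously for all rational $v$. The corresponding values of $t(y,v)$ are dense in $\mathbb R$, and $p_i=e^te^{S_i-y_i}$. By the continuity of $R$, for almost every $y$,

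$$\sum_{\mathrm{cyc}}\Big[e^{y_i-S_i(y)}\,\partial_i(S_j-S_k)(y)\Big]\,R\big(S_i(y)+t\big)=0\qquad\text{for all }t\in\mathbb R. \tag{12}$$

The coefficients in brackets do not depend on $t$.

Take $d$ from Lemma 4.3. Let $\Gamma$ be the set of all $s\in H$ with $s_1>\dots>s_n$ such that no three coordinates are congruent modulo $d$. It is obtained from an open convex cone in $H$ by removing a locally finite family of affine subspaces of codimension two. Hence $\Gamma$ is open and connected, and

$$\operatorname{cl}\Gamma=\{s\in H\mid s_1\ge\dots\ge s_n\}.$$

The set $S^{-1}(\Gamma)$ is open, and it is nonempty because $S$ is onto. Let $O$ be one of its connected components. By (12) and Lemma 4.3,

$$\partial_i(S_j-S_k)=0\quad\text{a.e. on }O,\text{ for all distinct }i,j,k. \tag{13}$$

*Step 2: $S$ is a dilation on $O$.* By (13), the function $\rho_j:=\partial_j(S_j-S_k)$ does not depend on $k\ne j$. The partial derivatives of $S_j-S_k$ add up to zero, since $S$ is invariant along $\mathbf 1$. Together with (13), this gives $\rho_j=\rho_k$. Denote the common value by $\rho$.

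Given $i$, choose $j,k$ so that $i,j,k$ are distinct. In the sense of distributions on $O$,

$$\partial_i\rho=\partial_j\partial_i(S_j-S_k)=0 .$$

So $\rho$ is constant, and each function $S_j-S_k-\rho(y_j-y_k)$ has zero gradient on $O$. By continuity, there exists $\eta\in H$ such that

$$S(y)=\rho\,\bar y+\eta\qquad\text{on }\operatorname{cl}O. \tag{14}$$

Since $O$ is a component, $\operatorname{cl}O\cap S^{-1}(\Gamma)=O$. If $\rho=0$, then $S=\eta\in\Gamma$ on $\operatorname{cl}O$. So $O$ is both open and closed, and $S$ is constant on $\mathbb R^n$. This contradicts $S(\mathbb R^n)=H$. Therefore $\rho\ne0$.

The set $O$ is invariant along $\mathbf 1$. Hence (14) shows that $S(O)$ is open in $H$ and has closure $S(\operatorname{cl}O)$. This closure meets $\Gamma$ exactly in $S(O)$. As $\Gamma$ is connected,

$$S(O)=\Gamma\qquad\text{and}\qquad S(\operatorname{cl}O)=\operatorname{cl}\Gamma. \tag{15}$$

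*Step 3: Integration.* Put $\kappa:=1/\rho-1$, and let $c$ be the probability vector proportional to $e^{\eta/\rho}$. For $y\in\operatorname{cl}O$, (14) shows that $\log p=s-y$ differs from $\log c-\kappa s$ by a multiple of $\mathbf 1$. In other words,

$$p(y,v)\ \text{ is proportional to }\ \nabla F(x(y,v)),\qquad\text{where }F(x):=\sum_ic_iU_\kappa(x_i). \tag{16}$$

By the first identity in (10), the locally Lipschitz function $F(x(\cdot,v))$ has zero gradient almost everywhere on $O$. So it is constant on $\operatorname{cl}O$. By (15), there is $y_0\in\operatorname{cl}O$ with $S(y_0)=0$. Then $x(y_0,v)=v\mathbf 1$, and the constant is $U_\kappa(v)$.

By (15) and Lemma 4.5 (b), every $x$ with $x_1\ge\dots\ge x_n>0$ equals $x(y,V(x))$ for some $y\in\operatorname{cl}O$. This proves (8).

For $y\in O$, formula (8) holds in a neighborhood of $x(y,v)$. By (S), this point is a strict local maximizer of $F$ on its budget hyperplane. Thus $F$ is not convex, which forces $\kappa>0$.

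Finally, (16) at $y_0$ gives $v\mathbf 1=h(c,v)$ for all $v>0$. By Lemma 4.4 (a), $V(x)\ge v$ implies $c\cdot x\ge v$. Hence $V(x)\le c\cdot x$. □

**Proof of Theorem 2.4:** (a) $\Rightarrow$ (b): Proposition 4.1 associates a pair $(\kappa,c)$ with each ordered partition $(A_1,\dots,A_n)$, $n\ge3$. We must show that these pairs fit together.

Let $B=A_1\cup\dots\cup A_m$ with $0<m<n$, and put $q:=c_1+\dots+c_m$. By (8), for $a>b>0$,

$$V(a1_B+b1_{B^c})=U_\kappa^{-1}\big(qU_\kappa(a)+(1-q)U_\kappa(b)\big).$$

The ratio of the partial derivatives with respect to $a$ and $b$ is

$$\frac q{1-q}\Big(\frac{U'(a)}{U'(b)}\Big)^{\kappa}.$$

This function determines both $q$ and $\kappa$. They therefore depend only on $B$, and we denote them by $\nu(B)$ and $\kappa(B)$. Every event with $0<P[B]<1$ arises in this way. We set $\nu:=0$ on null sets and $\nu:=1$ on their complements.

Interchanging two adjacent atoms changes only one of the $n-1\ge2$ sets $A_1\cup\dots\cup A_m$ with $0<m<n$. So all orderings of a partition have the same $\kappa$. Passing to common refinements shows that all partitions have the same $\kappa$. With $B_i$ as in (4), we obtain

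$$c_i=\nu(B_i)-\nu(B_{i-1}) \tag{17}$$

for every ordered partition with at least three atoms. In particular, $\nu$ is increasing.

We conclude with the usual argument on marginal vectors; compare Ichiishi [12]. Given events $B$ and $C$, choose an ordered partition with at least three atoms such that, up to null sets, $B$ and $C$ are unions of atoms and $B\cap C$ and $B\cup C$ are among the $B_i$. Regard the associated $c$ as a measure. Proposition 4.1 gives $V(1+\varepsilon1_B)\le1+\varepsilon c(B)$. Letting $\varepsilon\downarrow0$ yields $\nu(B)\le c(B)$, and likewise $\nu(C)\le c(C)$. By (17),

$$\nu(B)+\nu(C)\le c(B\cap C)+c(B\cup C)=\nu(B\cap C)+\nu(B\cup C).$$

Hence $\gamma(B):=1-\nu(B^c)$ is a 2-alternating upper probability. Now (5) follows from (4), (8) and (17). The computation for two-valued payoffs also proves the uniqueness of $\kappa$ and $\gamma$.

(b) $\Rightarrow$ (a): This is the argument of [24]. Fix a finite market. By (4), we may replace $\mathcal Q$ with the core of $\gamma|_{\mathcal F_T}$. Strict monotonicity gives $\nu>0$ on every atom, so all members of this core are equivalent to $\widehat P$. The Huber–Strassen theorem, as stated in Theorem 3.9 of [24], provides a least favorable measure $Q_0$ in the core.

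Let $\pi:=d\widehat P/dQ_0$, and choose $y$ so that $X^*:=I(y\pi^{1/\kappa})$ has price $w$. Since $U_\kappa'(X^*)=y^\kappa\pi$, the payoff $X^*$ is the only maximizer of $E_{Q_0}[U_\kappa(X)]$ in the budget set.

By (5) and continuity, $U_\kappa(V(X))\le E_{Q_0}[U_\kappa(X)]$ for all $X$ in that set. Equality holds for $X^*$, because $U_\kappa(X^*)$ is a decreasing function of $\pi$, and $\pi$ is stochastically largest under $Q_0$. Thus $X^*$ is the only solution of (2). It is also the solution of (3) for the measure (6). □

### 4.3 Proofs of Theorem 2.7 and Proposition 3.1

**Proof of Theorem 2.7:** Let $(\mathcal G,\widehat P)$ be a finite market. We will extend $\widehat P$ to $\mathcal F$ so that the additional payoffs are of no use to the investor. By compactness, (2) has a solution $X^*$ for $w=1$. Put $v:=V(X^*)\ge1$ and

$$K:=\{Y\in L^\infty\mid\operatorname{ess\,inf}Y>0,\ V(Y)>v\}.$$

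This set is nonempty and convex. It is open in norm, by monotonicity and continuity from below. It does not meet the convex set of all $\mathcal G$-measurable $Y$ with $\widehat E[Y]\le1$.

Let $\varphi\ne0$ be a continuous linear functional whose infimum on $K$ is at least its supremum on the latter set. Since $K+L^\infty_+\subset K$, it is positive, and we may assume $\varphi(1)=1$. On the $\mathcal G$-measurable variables it is bounded above on the half-space $\{\widehat E[Y]\le1\}$, so there it coincides with $\widehat E$. Hence $\varphi\ge1$ on $K$. Adding small constants shows that $\varphi(Y)\ge1$ for all $Y\in L^\infty_+$ with $V(Y)>v$.

By the Yosida–Hewitt theorem [30], $\varphi=\varphi_c+\varphi_s$ with positive parts. Here $\varphi_c$ is a measure that is absolutely continuous with respect to $P$, and $\varphi_s(1_{\Omega_k})=0$ for some events $\Omega_k\uparrow\Omega$ a.s. If $V(Y)>v$, then $V((1-1/k)Y1_{\Omega_k})>v$ for large $k$. It follows that $\varphi_c(Y)>1$. The measure $\mu:=\varphi_c+P[\,\cdot\cap\{X^*=0\}]$ therefore satisfies

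$$\int X^*\,d\mu\le1<\int Y\,d\mu\qquad\text{whenever }V(Y)>v .$$

Taking $Y=X^*+1_B$ with $P[B]>0$ shows that $\mu\approx P$. Hence $X^*$ solves (2) in the market $(\mathcal F,\mu/\mu(\Omega))$, for the wealth $1/\mu(\Omega)$.

By assumption, $X^*$ also solves (3) for the measure $Q$ belonging to this market. Consequently, $X^*>0$, $\int X^*d\mu=1$, and $d\mu/dQ$ is proportional to $U'(X^*)$. In particular, $\mu=\varphi_c$ and $\varphi_s(X^*)=0$. As $X^*$ is bounded away from zero, $\varphi_s=0$. Thus $\mu$ extends $\widehat P$.

For every $w$, the unique solution in the market $(\mathcal F,\mu)$ is of the form $I(\lambda U'(X^*))$. It is $\mathcal G$-measurable, so it is also the unique solution of both (2) and (3) in the finite market. This proves that $V$ is market-wise Savage.

Now suppose that $U$ is not exceptional, so that Theorem 2.4 applies. Formula (5) extends to bounded payoffs that are bounded away from zero, by monotonicity and uniform approximation from both sides. If $B_k\uparrow\Omega$, then $V(1+1_{B_k})\uparrow2$, whence $\gamma(B_k^c)\downarrow0$. So the members of $\mathcal Q$ are uniformly $\sigma$-additive. Their densities form a closed, convex and uniformly integrable set, which is weakly compact by the Dunford–Pettis theorem. Finally, $Q[B]\ge\nu(B)>0$ for all $Q\in\mathcal Q$ whenever $P[B]>0$. □

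**Proof of Proposition 3.1:** Suppose that $V$ is homogeneous and that $X^*>0$ is the unique solution for $w=1$. Then $wX^*$ is the unique solution for wealth $w$. These payoffs solve (3) for $dQ/d\widehat P\propto(X^*)^r$.

Conversely, let $V$ be market-wise Savage. Only homogeneity needs to be proved. Fix a partition with at least three atoms. Since $f(s+t)=e^{t/r}f(s)$, Lemma 4.5 gives $x(y,v)=\ell(y,v)\,x(y,1)$, with a positive scalar $\ell$ that is locally Lipschitz in $y$. The vectors $p(y,v)$ and $p(y,1)$ are proportional. Applying the first identity in (10) at the levels $v$ and $1$, we get $\partial_j\ell=0$ almost everywhere. Evaluating at a point where $S(y)=0$ gives $\ell=v$.

Thus $V(v\,x(y,1))=v$ for all $y$ and $v$. Every point of $D$ is of the form $v\,x(y,1)$. Hence $V$ is positively homogeneous on $D$ and, by continuity, on $\mathbb R^n_+$. □
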